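# On the best possible rate for fitting a Generalized Pareto distribution to the largest observations of a linear process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martig and Hüsler proved that the likelihood moment estimators of the Generalized Pareto shape $\gamma$ and scale are consistent for linear processes with regularly varying innovations and $\sum|c_j|^\delta<\infty$, where $\delta<\min(1,1/\gamma)$. We determine how fast this convergence can be, uniformly over coefficients for which the sum is bounded. We assume a second-order condition on the innovations, which permits an atom at zero depending on the sample size $n$, and let the number $k$ of excesses be at most a small power of $n$. The likelihood moment estimators then converge at the rate $k^{-\min(1/2,\,1-\delta\gamma)}$. No estimator based on the $k+1$ largest observations and their times has a better uniform rate for the scale, and none gains more than a factor $(\log k)^3$ for the shape. For symmetric stable innovations and $\delta\gamma>1/2+\delta/4$, not even the whole sample yields a uniformly $\sqrt n$-consistent estimator of $\gamma$.

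**Keywords** Generalized Pareto distribution · Linear processes · Likelihood moment estimators · Minimax lower bounds

**Mathematics Subject Classification** 60G70 · 62C20 · 62G32

## 1 Introduction

Suppose that $P(|X|>x)=x^{-1/\gamma}L(x)$ with $\gamma>0$ and $L$ slowly varying. By Pickands (1975, [9]), the excesses of $|X|$ over a high threshold are then close in law to a Generalized Pareto distribution (GPD) $1-(1+\gamma x/\sigma)^{-1/\gamma}$. Its shape $\gamma$ and scale $\sigma$ are usually fitted to the $k$ largest excesses in a sample of size $n$. For independent data and negligible bias, the error is of order $k^{-1/2}$.

The basic model for dependent heavy-tailed data is the linear process $X_t=\sum_{j\ge0}c_jZ_{t-j}$. Resnick & Stărică proved consistency of Hill's estimator in this model (1995, [11]) and asymptotic normality for autoregressions (1997, [12]). Martig & Hüsler (2015, [6]) proved consistency of the likelihood moment estimators (LMEs) of Zhang (2007, [16]) whenever $\sum|c_j|^\delta<\infty$ for some $\delta<\min(1,1/\gamma)$. They later obtained the rate $k^{-1/2}$ under geometric decay of the coefficients, mixing and second-order conditions (2016, [7]).

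Bai & Zhang (2022, [1]) verified a dependence condition for central limit theorems under summability assumptions. For stable innovations with $\gamma>1$, theirs corresponds to $\delta\gamma=1/2$. Scheffel et al. (2025, [14]) found other rates for Hill's estimator when the coefficients are not summable. Lower bounds valid for all estimators were given for independent data by Hall & Welsh (1984, [4]), Drees (1998, [2]) and Novak (2014, [8]).

These results leave open whether the coefficient condition of [6] is compatible with the rate $k^{-1/2}$. Even if the LMEs lose this rate, one might hope to restore it by declustering or by estimating the coefficients, the two alternatives to a direct fit discussed by Drees (2008, [3]). We show that for $\delta\gamma>1/2$ no method based on the largest observations and their times can do so uniformly.

Section 2 describes the class of processes and the range $k\le n^\kappa$ in which we work. In section 3 we show by standard arguments that the LMEs have the rate $k^{-\min(1/2,1-\delta\gamma)}$ on this class. Section 4 contains matching lower bounds, up to a factor $(\log k)^3$ for the shape. The main work is to construct random coefficients under which two values of $\gamma$ cannot be told apart. The same construction gives a lower bound for the whole sample of a stable moving average. Section 5 lists what remains open.

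## 2 Fitting a Generalized Pareto distribution to the largest observations

Fix $\gamma_0>0$, $0<\delta<\min(1,1/\gamma_0)$, $B>1$ and $\rho>0$, and put
$$\alpha=1/\gamma_0,\qquad \beta=\delta\gamma_0\in(0,1),\qquad v_k=k^{\min(1/2,\,1-\beta)}.$$
Throughout, $k=k(n)\to\infty$ and
$$k\le n^\kappa,\qquad \kappa=\min\{\gamma_0\rho/8,\ \gamma_0\delta/16,\ 1/(8+2\alpha)\}. \tag{2.1}$$

Let $\mathcal P_n$ be the class of processes
$$X_t=\sum_{j=0}^\infty c_jZ_{t-j} \tag{A.1}$$
with the following two properties. The innovations are iid with balanced tails, and for some $\gamma$ with $|\gamma-\gamma_0|\le1/\log k$, some $x_0>0$ and some $p\in[n^{-1/2},1]$,
$$\left|\frac{P(|Z_0|>x)}{p\,(x/x_0)^{-1/\gamma}}-1\right|\le (x/x_0)^{-\rho},\qquad x\ge x_0. \tag{A.2}$$
The coefficients satisfy
$$c_0=1,\qquad |c_j|\le1,\qquad \sum_{j=0}^\infty|c_j|^\delta\le B. \tag{A.3}$$

These are quantitative versions of the Basic Assumptions of [6]. Every fixed law with $P(|Z_0|>x)=\text{const}\cdot x^{-\alpha}(1+O(x^{-\rho}))$ satisfies (A.2) for large $n$. Below $x_0$ the law is arbitrary.

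Write $\|c\|=\sum_j|c_j|^{1/\gamma}$, and let $b_{|X|}(t)$ be the $(1-1/t)$-quantile of $|X_0|$. The scale in [6] is determined up to asymptotic equivalence, and we take the version
$$\sigma_n=\gamma\,b_{|X|}(n/k).$$

Let $|X|_{n,1}\le\dots\le|X|_{n,n}$ be the ordered absolute observations, and put $Y_i=|X|_{n,n-i}-|X|_{n,n-k}$. For a fixed $r<0$, the LMEs $(\hat\gamma,\hat\sigma)$ solve
$$\frac1k\sum_{i=0}^{k-1}\log\Big(1+\frac{\hat\gamma}{\hat\sigma}Y_i\Big)=\hat\gamma,\qquad \frac1k\sum_{i=0}^{k-1}\Big(1+\frac{\hat\gamma}{\hat\sigma}Y_i\Big)^{r/\hat\gamma}=\frac1{1-r}. \tag{2.2}$$
Eliminating $\hat\gamma$ leaves one equation for $\hat\gamma/\hat\sigma$. Its left-hand side is monotone in this ratio ([16], proof of Theorem 2.1).

By a **peaks-over-threshold (POT) estimator** we mean any measurable function of the $k+1$ pairs $(t,X_t)$, $1\le t\le n$, with the largest $|X_t|$, ties being broken by time. This includes the LMEs, maximum likelihood, Hill's estimator and any declustered version computed from these pairs.

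We write $d$ for the total variation distance between the laws of two random elements. Lower bounds will follow from Le Cam's method for two priors ([15], Chapter 2), in this form. Suppose that two priors produce data $D_0$ and $D_1$, and that no single estimate is within a given tolerance of the parameter under both. Then every estimator exceeds this tolerance with worst-case probability at least
$$(1-d(D_0,D_1))/2. \tag{2.3}$$

Constants $C$ may change from line to line. They never depend on $n$, $k$ or the particular process.

## 3 Rate of convergence

In this section $a=1/\gamma$, and
$$u=x_0\,(np\|c\|/k)^\gamma,\qquad \mu_X(x)=\frac1k\sum_{t=1}^n\mathbf 1\{|X_t|>ux\}.$$

**Lemma 1** *For large $n$, uniformly over $\mathcal P_n$ and $x\ge1/2$,*
$$E|\mu_X(x)-x^{-a}|\le Cv_k^{-1}x^{-a/2}, \tag{3.1}$$
$$\sigma_n=\gamma u\,(1+O(1/k)). \tag{3.2}$$

*Proof* We may take $x_0=1$. Put $\rho'=\min(\rho,\delta/2)$. By (2.1), $u\ge n^{\gamma_0/8}$ and hence $u^{-\rho'}\le1/k$.

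Let $H_j=|c_jZ_{-j}|$ and $H=\sum_jH_j$. From (A.2) and $EH^\delta\le B\,E|Z_0|^\delta\le C$ we get, for $y\ge1$,
$$\sum_jP(H_j>y)=p\|c\|y^{-a}(1+O(y^{-\rho})),\qquad P(H>y)\le Cy^{-\delta}. \tag{3.3}$$
For $y\ge u/2$ and a fixed integer $m\ge1$,
$$\begin{aligned}\Big|\mathbf 1\{|X_0|>y\}-\sum_j\mathbf 1\{H_j>y\}\Big|\le{}&\mathbf 1\{H>y,\ \sup_jH_j\le \tfrac y{2m}\}\\&+\sum_j\mathbf 1\{H_j>\tfrac y{2m},\ H-H_j>\sqrt y\}+\sum_j\mathbf 1\{|H_j-y|\le\sqrt y\}.\end{aligned}$$
Indeed, the first term suffices if no $H_j$ exceeds $y/(2m)$. The third suffices if some $j$ has $H-H_j\le\sqrt y$. The second suffices in the remaining case.

For the first term we use the stopping argument of Hoffmann-Jørgensen [5]. Cut the series $\sum H_j$ whenever the sum since the last cut exceeds $y/(2m)$. On the event in question at least $m$ cuts occur. By independence, its probability is at most $P(H>y/(2m))^m\le Cy^{-m\delta}$. Since $1/p\le(2y)^{4/\gamma_0}$, this is at most $Cpy^{-a-1}$ for a suitable fixed $m$.

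By (3.3) and independence, the other two terms have expectation at most $Cpy^{-a-\rho'}$. With $N_j=\sum_{t=1}^n\mathbf 1\{|c_jZ_{t-j}|>ux\}$ it follows that
$$E\Big|\mu_X(x)-\frac1k\sum_jN_j\Big|+\Big|\frac1k\sum_jEN_j-x^{-a}\Big|\le\frac{Cx^{-a}}k .$$
In particular $(n/k)P(|X_0|>ux)=x^{-a}(1+O(1/k))$, which gives (3.2).

Each $N_j$ is binomial with mean $\mu_j\le2k|c_j|^ax^{-a}$. With $b=\max(1/2,\delta\gamma)$ we have
$$E|N_j-\mu_j|\le2\min(\mu_j,\sqrt{\mu_j})\le2\mu_j^b.$$
Since $ab\ge\delta$, the sum over $j$ is at most $Ck^bx^{-ab}$. Finally $k^{b-1}\le C/v_k$, because $|\gamma-\gamma_0|\le1/\log k$. This proves (3.1). ∎

**Theorem 1** *Assume (2.1) and $r<0$. Then*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_n}P\Big(|\hat\gamma-\gamma|+|\hat\sigma/\sigma_n-1|>M/v_k\Big)=0 .$$

*Proof* All $O_P$-terms below are uniform over $\mathcal P_n$. Let $U=|X|_{n,n-k}/u$. As $U>x$ if and only if $\mu_X(x)>1$, (3.1) gives $U=1+O_P(1/v_k)$. On $\{1/2\le U\le2\}$,
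$$\mathcal E:=\int_0^\infty|\mu_X(U+y)-(1+y)^{-a}|\frac{dy}{1+y}\le C\int_{1/2}^\infty|\mu_X(x)-x^{-a}|\frac{dx}x+C|U-1|.$$
Hence $\mathcal E=O_P(1/v_k)$.

Let $P(Y>y)=(1+y)^{-a}$ for $y\ge0$. If $f(0)=0$ and $|f'(y)|\le C/(1+y)$, then
$$\Big|\frac1k\sum_{i=0}^{k-1}f(Y_i/u)-Ef(Y)\Big|=\Big|\int_0^\infty f'(y)\big[\mu_X(U+y)-(1+y)^{-a}\big]dy\Big|\le C\mathcal E. \tag{3.4}$$
Define
$$\psi_1(\theta)=E\log(1+\theta Y),\qquad \psi(\theta)=E(1+\theta Y)^{r/\psi_1(\theta)}-\frac1{1-r}.$$
Let $\hat\psi_1,\hat\psi$ be the same expressions for the empirical law of the $Y_i/u$. Apply (3.4) to $\log(1+\theta y)$ and to $(1+\theta y)^{r/g}-1$, with $g$ in a compact subset of $(0,\infty)$. When $\mathcal E$ is small, this gives $|\hat\psi_1-\psi_1|+|\hat\psi-\psi|\le C\mathcal E$ on $[1/2,2]$.

Since $\log(1+Y)$ is exponential with mean $\gamma$, direct calculation yields
$$\psi_1(1)=\gamma,\qquad \psi(1)=0,\qquad \psi'(1)=-\frac{r^2\gamma}{(1-r)^2(1+\gamma)(1-r+\gamma)}<0 .$$
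Moreover $\psi'$ is continuous in $(\theta,\gamma)$. Thus the monotone function $\hat\psi$ changes sign on an interval $[1-C(\mathcal E+1/k),\,1+C(\mathcal E+1/k)]$, and its root satisfies $\hat\theta=1+O_P(1/v_k)$. By (2.2), $\hat\gamma=\hat\psi_1(\hat\theta)$ and $\hat\sigma=u\hat\gamma/\hat\theta$. The claim now follows from (3.2). ∎

## 4 Lower bounds

We first explain the idea. A block of small coefficients at remote lags turns one large unobserved innovation into many exceedances. If the block is random, these can mask a change of $\gamma$ in the exceedances due to $c_0$. But the blocks themselves carry information on $\gamma$, for instance when two large innovations produce proportional copies of one block. We mask this information by a second generation of blocks, which imitate the output of the first, and so on. Each generation needs polynomially fewer coefficients than the one before, so finitely many generations suffice.

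We begin with a Poisson model with threshold 1 and about $K$ exceedances. Put
$$\lambda=\log K,\qquad \Delta=K^{\beta-1}\lambda^{-3},\qquad \alpha'=\alpha+\Delta .$$
In Lemmas 2–4, $K$ is large and $n$ is arbitrary.

A *pattern* is a countable multiset of points $(s,z)\in\mathbb Z\times(\mathbb R\setminus\{0\})$. We call $s$ the time, $z$ the value and $\log|z|$ the height of the point. The number of points of $\xi$ is $|\xi|$. The union of two patterns is $\xi+\eta$, and
$$\xi*\eta=\{(j+s,xz):(j,x)\in\xi,\ (s,z)\in\eta\}.$$
The *visible part* $\operatorname{vis}(\eta)$ consists of the points with time in $[1,n]$ and positive height.

Let $R_a$ be the Poisson pattern with fair signs which has, at each time, on average $x^{-a}/n$ points of modulus above $x$. We call its points *shocks*. Multiplying all values of $R_a$ by $K^{1/a}$ gives a pattern $\Pi_a$.

For a random finite pattern, $\mathcal L(\cdot)$ denotes its law with the atom at the empty pattern removed. For a finite measure $\Lambda$ on nonempty finite patterns, $CP(\Lambda)$ is the union of the patterns in a Poisson process with intensity $\Lambda$. Coupling the common part of two intensities gives
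$$d(CP(\Lambda),CP(\Lambda'))\le\|\Lambda-\Lambda'\|, \tag{4.1}$$
where the norm is the total variation norm of a signed measure.

We need three further notions.

- A *shape* $Q$ is a law of finite patterns $\zeta$ with times in $[1,2n]$ and heights $\le0$, invariant under changing all signs. For a real function $f$ put
$$M(f,Q)=\frac1n\sum_{s\in\mathbb Z}\int f(h)\,\mathcal L\big(\operatorname{vis}(\{(s,e^h)\}*\zeta)\big)\,dh .$$
This is linear in $f$ and in $Q$. Only $-2n<s<n$ and $h>0$ contribute, so $\|M(f,Q)\|\le3\int_0^\infty|f|$.

- A *term of level* $l\in\mathbb N_0$ is a measure $M(g,Q)$, where $g$ is Lipschitz on $\mathbb R$ and vanishes outside $[l-1,l+1]$. Its *cost* is $e^{\alpha l}\operatorname{Lip}(g)\,E_Q|\zeta|$. Terms with $g=0$ are dropped.

- A *family* consists of a Poisson($T$) number of iid finite patterns $\xi$, called *blocks*, with times in $[1,6n]$ and heights $\le0$. Its *size* is $T\,E|\xi|$. Its *output under* $a$ is the union of the patterns $\operatorname{vis}(\xi*R_a)$, with an independent copy of $R_a$ for each block. This output is $CP(\Lambda_a)$, where $\Lambda_a=T\,\mathcal L(\operatorname{vis}(\xi*R_a))$.

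The first result shows that a sum of terms can be masked at a price proportional to its cost.

**Lemma 2** *Let $A\ge1$ and $\Lambda'-\Lambda=\sum_{i=1}^qM(g_i,Q_i)+\Gamma$, where the terms have levels $l_i$ and total cost $S$. Then there are $q$ independent families, with $T_i=Ae^{\alpha l_i}$ and total size at most $CA^3\sqrt q\,S$, with the following property. If $V^*$ is their joint output under $\alpha$, taken independent of the other summands, then*
$$d\big(CP(\Lambda)+V^*,\ CP(\Lambda')+V^*\big)\le\|\Gamma\|+Cqe^{-A/C}+1/A .$$

*Proof* Put $m_i=A\sqrt q\operatorname{Lip}(g_i)$. To generate a block of family $i$, draw a standard Brownian motion $W$ on $[0,3]$. Then draw a Poisson process of triples $(s,y,\zeta)$ with intensity
$$\frac{m_i}n\,(A+W(y))^+\,dy\,Q_i(d\zeta),\qquad s\in\{1,\dots,4n\},\quad y\in[0,3].$$
The block is the union of the patterns $\{(s,e^{y-3})\}*\zeta$. Its expected number of points is at most $CAm_iE_{Q_i}|\zeta|$, which gives the bound on the size.

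Only shocks with time in $(-6n,n]$ and positive height can make a block visible. Their expected number is 7. Call a block of family $i$ *good* if it has exactly one such shock, and this shock has time in $(-3n,-2n]$ and height in $[l_i+1,l_i+2]$. The number of good blocks is Poisson with mean $Ae^{-7}(e^{-\alpha}-e^{-2\alpha})$. So every family has a good block, except with probability at most $qe^{-A/C}$.

Condition on the numbers of blocks and on all shocks, and choose one good block from each family. Let $h_i$ be the height of its shock and $W_i$ its Brownian motion. The $W_i$ are still independent Brownian motions. The other blocks add the same independent summand to both sides and may be omitted.

After translation by the time of the shock, the offsets $s$ cover all of $(-2n,n)$. The sign of the shock is immaterial, since $Q_i$ is symmetric. Given $W_i$, the output of the chosen block is therefore $CP(M(w_i,Q_i))$, where
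$$w_i(h)=m_i\,\big(A+W_i(h-h_i+3)\big)^+\,\mathbf 1\{h_i-3\le h\le h_i\}.$$

Put $\omega_i(y)=g_i(y+h_i-3)/m_i$. Since $[h_i-3,h_i]\supset[l_i-1,l_i+1]$,
$$\omega_i(0)=0,\qquad |\omega_i|\le1,\qquad \int_0^3\omega_i'(y)^2dy\le\frac2{A^2q}.$$
Except with probability at most $qe^{-(A-1)^2/6}$, all $W_i$ stay above $1-A$. In that case, replacing $W_i$ by $W_i+\omega_i$ replaces $w_i$ by $w_i+g_i$. By (4.1), the conditional law built from $\Lambda'$ and $(W_i)$ is then within $\|\Gamma\|$ of the one built from $\Lambda$ and $(W_i+\omega_i)$.

By the Cameron–Martin formula, the Kullback–Leibler divergence between the laws of $(W_i+\omega_i)_i$ and $(W_i)_i$ is $\frac12\sum_i\int(\omega_i')^2\le A^{-2}$. Pinsker's inequality completes the proof. ∎

Next we show that changing the index in the output of a family produces terms of much smaller cost. We use the functions $\phi_l(h)=(1-|h-l|)^+$, $l\ge0$, which sum to 1 on $[0,\infty)$.

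**Lemma 3** *Consider a family of size $S$ with $T\le K^D$. Then $\Lambda_{\alpha'}-\Lambda_\alpha$ is the sum of at most $C\lambda^2$ terms and a remainder of norm at most $C/K$. The terms have levels at most $C\lambda$ and total cost at most $C\lambda^2\Delta S$. Here $C$ depends only on $\alpha$ and $D$.*

*Proof* Let $a\in[\alpha,\alpha']$. The pattern $\eta=\xi*R_a$ is stationary in time. For $\iota=1,2$, let $\eta_\iota$ be its restriction to the times $[1,\iota n]$.

As $s$ runs through $\mathbb Z$, the interval $[1,n]\cap[s+1,s+\iota n]$ equals $[1,n]$ exactly $(\iota-1)n+1$ times. It equals each proper nonempty initial or final segment of $[1,n]$ exactly once. The segments cancel when we subtract the two cases, so by stationarity
$$\Lambda_a=\sum_{\iota=1}^2(-1)^\iota\,\frac Tn\sum_{s\in\mathbb Z}\mathcal L\big(\operatorname{vis}(\{(s,1)\}*\eta_\iota)\big). \tag{4.2}$$

Only shocks with times in $(-6n,2n]$ affect $\eta_\iota$. Their heights form a Poisson process with intensity $8ae^{-ah}dh$. Their times are independent and uniform, and their signs are independent and fair. Let $h$ be the largest height. Nothing is visible if $h\le0$, so we may insert $\sum_l\phi_l(h)$ in (4.2).

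If $\phi_l(h)>0$, then $h-l-1<0$, so shocks of height below $h-l-1$ can be discarded. Let $\nu$ be the number of shocks with heights in $(h-l-1,h)$. The joint density of $(h,\nu)$, multiplied by $T\phi_l(h)$, is
$$f_{l,\nu,a}(h)=T\phi_l(h)\,8ae^{-ah}\,e^{-\mu}\,\frac{\big(\mu(1-e^{-a(l+1)})\big)^\nu}{\nu!},\qquad \mu=8e^{a(l+1-h)} .$$
Given $(h,\nu)$, the distances $y_1,\dots,y_\nu$ of these heights from $h$ are iid with density proportional to $e^{ay}$ on $(0,l+1)$. This law does not depend on $h$.

Let $Q_{\iota,l,\nu,a}$ be the law of
$$\xi*\{(s_0,\pm1),(s_1,\pm e^{-y_1}),\dots,(s_\nu,\pm e^{-y_\nu})\} \tag{4.3}$$
after deleting the points with times outside $[1,\iota n]$. Here the $s_i$ are uniform on $(-6n,2n]$, the signs are fair, and all ingredients are independent. This is a shape with at most $(\nu+1)E|\xi|$ points on average, and (4.2) becomes
$$\Lambda_a=\sum_{\iota,l,\nu}(-1)^\iota M(f_{l,\nu,a},Q_{\iota,l,\nu,a}).$$

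On the support of $\phi_l$ we have $8\le\mu\le8e^{2a}$. Differentiation in $h$ and $a$ therefore gives
$$\operatorname{Lip}(f_{l,\nu,a})\le Te^{-\alpha l}\frac{C^{\nu+1}}{\nu!},\qquad \operatorname{Lip}(f_{l,\nu,\alpha'}-f_{l,\nu,\alpha})\le(l+1)\Delta\,Te^{-\alpha l}\frac{C^{\nu+1}}{\nu!}. \tag{4.4}$$

The densities of $y_1$ under $\alpha$ and $\alpha'$ have a ratio between $e^{-\Delta(l+1)}$ and $e^{\Delta(l+1)}$. Hence the two laws of $(y_1,\dots,y_\nu)$ differ by $\varepsilon(\pi^+-\pi^-)$, where $\pi^\pm$ are probability laws and $0\le\varepsilon\le\nu(l+1)\Delta$. Let $Q^\pm$ be the shapes obtained by using $\pi^\pm$ in (4.3). Suppressing $\iota,l,\nu$, we get
$$M(f_{\alpha'},Q_{\alpha'})-M(f_\alpha,Q_\alpha)=M(f_{\alpha'}-f_\alpha,Q_{\alpha'})+M(\varepsilon f_\alpha,Q^+)+M(-\varepsilon f_\alpha,Q^-).$$
By (4.4), these three terms of level $l$ have cost at most $(l+1)\Delta S\,C^{\nu+1}/\nu!$.

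Keep the terms with $\nu\le\lambda$ and $l\le l_*=\lceil(D+1)\lambda/\alpha\rceil$. Their number and total cost are as claimed. By the first bound in (4.4), the rest has norm at most
$$CK^D\Big(e^{-\alpha l_*}+\sum_{\nu>\lambda}C^\nu/\nu!\Big)\le C/K .\qquad∎$$

Alternating the two lemmas gives the random coefficients.

**Lemma 4** *There is a random finite pattern $\Xi$, independent of the shocks, with times $>n$ and heights $\le0$, such that the following hold as $K\to\infty$, uniformly in $n$.*

*(a) $E|\Xi|=o(K^\beta)$.*

*(b) The patterns $V^a=\operatorname{vis}(\Pi_a+\Xi*R_a)$ satisfy $d(V^\alpha,V^{\alpha'})\to0$.*

*(c) The probability that two points of $\Xi$ share a time is at most $K^2/n+o(1)$. Given all times and heights, the product of the signs of any two points has mean zero.*

*Proof* Let $V_0^a=\operatorname{vis}(\Pi_a)$. This is $CP(M(Kae^{-ah},Q_0))$, where $Q_0$ is the law of $\{(1,\pm1)\}$. Up to a remainder of norm $C/K$, the difference between the intensities for $\alpha'$ and $\alpha$ is the sum of the terms $M(g_l,Q_0)$ with
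$$g_l(h)=K\phi_l(h)\big(\alpha'e^{-\alpha'h}-\alpha e^{-\alpha h}\big),\qquad 0\le l\le\lceil2\lambda/\alpha\rceil .$$
Since $\operatorname{Lip}(g_l)\le CK\Delta(l+1)e^{-\alpha l}$, their total cost is at most $C\lambda^2K\Delta$. Lemma 2 with $A=\lambda^{1/8}$ yields $q_1\le C\lambda$ families, which we call generation 1. Their total size is
$$S_1\le C\lambda^{3/8}\lambda^{1/2}\lambda^2K\Delta=CK^\beta\lambda^{-1/8}.$$

Suppose that generation $i$ has $q_i$ families, total size $S_i$ and joint output $V_i^a$. Apply Lemma 3 to each of its families. Then apply Lemma 2, with the same $A$, to all resulting terms together. This defines generation $i+1$, which we take independent of the earlier ones.

By induction, for each fixed $i$ there is a constant $C_i$ such that every family of generation $i$ has $T\le K^{C_i}$, and
$$q_i\le\lambda^{C_i},\qquad S_i\le\lambda^{C_i}K\Delta^i .$$
The remainders at each step have total norm at most $\lambda^{O(1)}/K$. Lemma 2 therefore gives
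$$d\big(V_i^\alpha+V_{i+1}^\alpha,\ V_i^{\alpha'}+V_{i+1}^\alpha\big)\to0,\qquad i=0,1,\dots \tag{4.5}$$
Stop at a fixed generation $i_*>1/(1-\beta)$. Then $S_{i_*}\to0$ and $S_1+\dots+S_{i_*}=o(K^\beta)$.

Number the blocks of all generations by $w=1,2,\dots$. Translate block $w$ in time by $10nw$, and let $\Xi$ be the union. This gives (a).

Block $w$ can only be made visible by shocks with times in $(-6n,n]-10nw$. These intervals are disjoint from each other and from $[1,n]$. So $V^a$ is distributed as the independent union $V_0^a+\dots+V_{i_*}^a$. By (4.5) we may replace $V_i^\alpha$ by $V_i^{\alpha'}$ successively for $i=0,\dots,i_*-1$, at a total variation cost $o(1)$. The last replacement, for $i=i_*$, costs at most the probability that this generation has a nonempty block. That probability is at most $S_{i_*}$, which proves (b).

For (c), run the construction without the deletions made after (4.3). Our size estimates ignored these deletions, so the enlarged pattern also has $o(K^\beta)$ points on average. Condition on all counts, Brownian motions and heights. The remaining randomness consists of independent fair signs and independent time offsets, each uniform on at least $n$ integers.

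Consider two distinct points of one block. They stem from different triples $(s,y,\zeta)$, or from different shocks in (4.3), or from distinct points of the inner block in (4.3). By induction on the generation, one of them involves an offset and a sign which the other does not. Their times thus agree with probability at most $1/n$, and the product of their signs is fair and independent of all offsets. Points of $\Xi$ from different blocks have different times and independent fair signs. As the enlarged pattern has at most $K$ points with probability $1-o(1)$, (c) follows. ∎

For $a\in\{\alpha,\alpha'\}$ we define coefficients by
$$c_0^a=1,\qquad c_j^a=K^{-1/a}\sum_{(j,x)\in\Xi}x\quad(j\ge1). \tag{4.6}$$
Since $\delta<1$ and $\Delta\log K\to0$, Lemma 4(a) shows that $\sum_{j\ge1}|c^a_j|^\delta\le K^{-\delta/a}|\Xi|\to0$ in probability. Hence (A.3) holds with probability tending to one.

The next lemma links the Poisson model to linear processes. We identify a sequence $c$ with the pattern $\{(j,c_j):c_j\ne0\}$.

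**Lemma 5** *Assume (2.1), $2k\le K\le3k$ and $|1/a-\gamma_0|\le1/\log k$. Let $c$ satisfy (A.3) and have at most $K$ nonzero entries. Let the innovations be symmetric with*
$$P(|Z_0|>x)=\min\big(n^{-1/2},\ Kx^{-a}/n\big),\qquad x>0 .$$
*Then the process belongs to $\mathcal P_n$, with $\gamma=1/a$ and*
$$\sigma_n=\gamma\,(K\|c\|/k)^\gamma(1+O(1/k)). \tag{4.7}$$
*Uniformly in $K$, $a$ and $c$, the pattern $\{(t,X_t):1\le t\le n,\ |X_t|>1\}$ is at distance $o(1)$ from $\operatorname{vis}(c*\Pi_a)$, and it has more than $k$ points with probability $1-o(1)$.*

*Proof* Condition (A.2) holds with $p=n^{-1/2}$ and $x_0=(K/\sqrt n)^{1/a}$, and (4.7) is (3.2).

Consider the event that some $X_t$, $1\le t\le n$, has two nonzero summands $c_jZ_{t-j}$, one of which has modulus above $1/(2K)$. By a union bound and (2.1), its probability is at most
$$n\cdot K\,\frac{K(2K)^a}n\cdot Kn^{-1/2}\le CK^{3+a}n^{-1/2}\to0. \tag{4.8}$$
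Outside this event, the exceedances of 1 are exactly the summands of modulus above 1.

These summands depend only on the innovations of modulus above 1 at no more than $nK$ times. At each such time, those innovations can be coupled with the points of $\Pi_a$ of modulus above 1, with failure probability at most $(K/n)^2$. The total failure probability is at most $K^3/n\to0$. Finally, $\operatorname{vis}(c*\Pi_a)$ contains $\operatorname{vis}(\Pi_a)$, which has a Poisson($K$) number of points. ∎

We can now prove the main theorem.

**Theorem 2** *Assume (2.1), and let the infima range over all POT estimators. Put $\ell_k=1$ if $\delta\gamma_0\le1/2$, and $\ell_k=(\log k)^3$ otherwise. Then*
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{\mathcal P_n}P\Big(|\tilde\gamma-\gamma|\ge\frac{\varepsilon}{v_k\ell_k}\Big)\ge\frac12, \tag{4.9}$$
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\ \inf_{\tilde\sigma}\ \sup_{\mathcal P_n}P\Big(\Big|\frac{\tilde\sigma}{\sigma_n}-1\Big|\ge\frac{\varepsilon}{v_k}\Big)\ge\frac12. \tag{4.10}$$

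Together with Theorem 1, this shows that each of the two parameters has a uniformly $\sqrt k$-consistent POT estimator on $\mathcal P_n$ if and only if $\delta\gamma_0\le1/2$.

*Proof* We use the innovations of Lemma 5, with $K=2k$ unless stated otherwise. With probability $1-o(1)$, a POT estimator is then a function of the exceedances of 1. By (2.3), it suffices to bound distances between patterns $\operatorname{vis}(c*\Pi_a)$.

*The shape for $\beta>1/2$.* Take as priors the laws of (4.6), combined with innovations of index $a=\alpha$ and $a=\alpha'$ respectively. By Lemma 4, with probability $1-o(1)$ the coefficients satisfy the conditions of Lemma 5 and the times in $\Xi$ are distinct. Conditioning on this event changes the laws by $o(1)$, and on it
$$c^a*\Pi_a=\Pi_a+\Xi*R_a .$$
Lemma 4(b) shows that the two laws of the data are at distance $o(1)$. The shapes differ by $1/\alpha-1/\alpha'\sim\gamma_0^2\Delta$, which is of order $1/(v_k\ell_k)$. This gives (4.9).

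*The scale for $\beta>1/2$.* Let $a=\alpha$ and let $\vartheta>0$ be small. Compare $c=(1,0,0,\dots)$ with the sequence which also has $m=\lfloor K^\beta\rfloor$ entries $(\vartheta/K)^{\gamma_0}$ at the lags $n+1,\dots,n+m$. These entries add at most $\vartheta^\beta$ to $\sum|c_j|^\delta$, so (A.3) holds.

They yield a visible point only if $\Pi_\alpha$ has a point of modulus above $(K/\vartheta)^{\gamma_0}$ at one of at most $2n$ times. This has probability at most $2\vartheta$. By (4.7), the ratio of the two scales is $1+(\gamma_0\vartheta+o(1))K^{\beta-1}$. Letting $\vartheta\downarrow0$ gives (4.10).

*The case $\beta\le1/2$.* This is the classical argument for independent data. Take $c=(1,0,0,\dots)$, so that the visible pattern is a Poisson process. Replace $\alpha$ by $\alpha+\vartheta K^{-1/2}$ for the shape, or $K$ by $K+\vartheta\sqrt K$ for the scale. In both cases the intensities are at Hellinger distance at most $C\vartheta$, so the laws are at distance at most $C\vartheta$. The relative change of the parameter is of order $\vartheta/\sqrt k$. Let $\vartheta\downarrow0$. ∎

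The innovations in this proof have a large atom at zero. The atom is not needed if the data are recorded with finite precision.

**Corollary 1** *Fix $D>0$, and suppose that each $\log|X_t|$ is rounded up to a multiple of $k^{-D}$ before the $k+1$ largest observations are selected. If $\kappa$ in (2.1) is decreased suitably, depending on $D$, then Theorem 2 holds with the suprema restricted to symmetric, exactly Pareto innovations, that is, $P(|Z_0|>x)=(x/x_0)^{-1/\gamma}$ for $x\ge x_0$.*

*Proof* Let $Z'_t$ be symmetric with $P(|Z'_t|>x)=\min(1,Kx^{-a}/n)$, and put $x_1=(K/\sqrt n)^{1/a}$. Then $Z_t=Z'_t\mathbf 1\{|Z'_t|>x_1\}$ has the law of Lemma 5. The corresponding processes satisfy $|X'_t-X_t|\le Bx_1$, and (4.7) holds for both.

Their rounded exceedances of 1 agree unless some $|X_t|$ lies within $Bx_1$ of a point $\exp(ik^{-D})$, $i\ge0$. Outside the event in (4.8), such an $X_t$ is a single summand $c_jZ_{t-j}$. The expected number of summands this close to the grid is at most $CKk^Dx_1$, which tends to zero for small $\kappa$. The proof of Theorem 2 therefore applies to $X'$. ∎

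Finally we drop the restriction to POT estimators. Let $\gamma_0>1/2$. Let $\mathcal S_n$ be the class of processes (A.1) which satisfy (A.3) and have
$$Ee^{i\theta Z_0}=\exp(-|\tau\theta|^{1/\gamma}),\qquad |\gamma-\gamma_0|\le1/\log n,\qquad \tau\in[1/2,2].$$
The marginal law of $X_t$ is then symmetric stable, so it has only two unknown parameters.

**Theorem 3** *(a) There is an $\varepsilon>0$ such that, with the infimum over all measurable functions of $X_1,\dots,X_n$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{\mathcal S_n}P\Big(|\tilde\gamma-\gamma|\ge\varepsilon\,n^{-\frac{1-\delta\gamma_0}{1-\delta/2}}(\log n)^{-3}\Big)\ge\frac12 .$$
*In particular, no estimator is uniformly $\sqrt n$-consistent on $\mathcal S_n$ if $\delta\gamma_0>1/2+\delta/4$.*

*(b) Some estimator of $\gamma$ has error $O_P(n^{-\min(1/2,\,1-\delta\gamma_0)})$ uniformly on $\mathcal S_n$.*

*Proof* (a) Take $K=n^{2/(2-\delta)}$, $a\in\{\alpha,\alpha'\}$ and the coefficients (4.6). Let $Z_s$ be the sum of the values of $\Pi_a$ at time $s$, in order of decreasing modulus. These variables are iid symmetric $a$-stable, with scale $\tau_a=C_a(K/n)^{1/a}$ and $C_a$ continuous in $a$ ([13], Section 1.4). By the choice of $K$, $\tau_a^2$ is of order $K^\beta$, and $\tau_{\alpha'}/\tau_\alpha\to1$. After division by $\tau_\alpha$, both priors therefore give mass $1-o(1)$ to $\mathcal S_n$.

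We may write $Z_t=\tau_a\sqrt{U_t}\,G_t$ in law, with independent standard normal $G_t$ and $Ee^{-sU_t}=\exp(-(2s)^{a/2})$ ([13], Section 1.3). Here $EU_t^{-1}=\int_0^\infty Ee^{-sU_t}ds\le C$. Shifting $\mathbf Z=(Z_1,\dots,Z_n)$ by a vector $y$ thus costs at most $C|y|_2^2/\tau_a^2$ in Kullback–Leibler divergence. By Pinsker's inequality, if $(H,J)$ is a pair of random vectors independent of $\mathbf Z$, then
$$d(\mathbf Z+H+J,\ \mathbf Z+H)\le CK^{-\beta/2}E|J|_2 . \tag{4.11}$$

Let $\Sigma(V)\in\mathbb R^n$ contain the sums of the values of $V$ at the times $1,\dots,n$. The sample equals
$$\Sigma(V^a)+I^a+J^a,$$
where $I^a$ and $J^a$ collect the values of modulus at most 1 in $\Pi_a$ and in $\Xi*R_a$, respectively. The vector $I^a$ is independent of $V^a$. Also $\Sigma(V^a)+I^a=\mathbf Z+H$ with $H=\Sigma(\operatorname{vis}(\Xi*R_a))$, and $(H,J^a)$ is independent of $\mathbf Z$.

A point $(j,x)$ of $\Xi$ adds to each coordinate of $J^a$ a centred variable with variance $|x|^aa/((2-a)n)$. These variables are uncorrelated by Lemma 4(c). Hence $E|J^a|_2^2\le CE|\Xi|=o(K^\beta)$, and by (4.11) we may drop $J^a$.

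Since $a|z|^{-a-1}$ increases in $a$ for $|z|\le1$, the vector $I^{\alpha'}$ has the law of $I^\alpha+J'$. Here $J'$ is independent of everything else and
$$E|J'|_2^2=K\Big(\frac{\alpha'}{2-\alpha'}-\frac\alpha{2-\alpha}\Big)\le CK\Delta=o(K^\beta).$$
By Lemma 4(b), $\Sigma(V^{\alpha'})+I^\alpha+J'$ is at distance $o(1)$ from $\Sigma(V^\alpha)+I^\alpha+J'$. By (4.11) we may drop $J'$ from the latter. The two samples are therefore at distance $o(1)$. Now (2.3) gives (a), because $K^{\beta-1}=n^{-(1-\beta)/(1-\delta/2)}$.

(b) We use the empirical characteristic function, as in Press [10]. Put $a=1/\gamma$ and $b=\max(1/2,\delta\gamma)$. For $\theta=1,2$, the numbers $\varphi(\theta)=Ee^{i\theta X_0}$ stay away from 0 and 1, and $2^a=\log\varphi(2)/\log\varphi(1)$. It is therefore enough to show that
$$E\Big|\sum_{t=1}^n\big(e^{i\theta X_t}-\varphi(\theta)\big)\Big|\le Cn^b .$$

With $\varphi_j=Ee^{i\theta c_jZ_0}$, telescoping gives $e^{i\theta X_t}-\varphi(\theta)=\sum_jD_{t,j}$, where
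$$D_{t,j}=\Big(\prod_{m<j}\varphi_m\Big)\big(e^{i\theta c_jZ_{t-j}}-\varphi_j\big)\prod_{m>j}e^{i\theta c_mZ_{t-m}} .$$
For fixed $j$ these are martingale differences in $t$. Put $\mu_j=n|c_j|^a$. If $\mu_j\ge1$, orthogonality gives $E|\sum_tD_{t,j}|\le C\sqrt{\mu_j}\le C\mu_j^b$.

If $\mu_j<1$, use Davis' inequality $E|\sum_tD_{t,j}|\le CE(\sum_t|D_{t,j}|^2)^{1/2}$ and the bound $|D_{t,j}|\le C\min(1,|c_jZ_{t-j}|)+C|c_j|^a$. Splitting at $|Z_{t-j}|=n^{1/a}$ and using $ab\le1$, we obtain
$$E\Big|\sum_tD_{t,j}\Big|\le C|c_j|n^{1/a}+Cn\,E\big[|c_jZ_0|^{ab};\,|Z_0|>n^{1/a}\big]+C\mu_j\le C\mu_j^b .$$
Since $ab\ge\delta$, we have $\sum_j\mu_j^b\le Bn^b$. ∎

## 5 Concluding remarks and outlook

On $\mathcal P_n$ and for $k\le n^\kappa$, the consistency theorem of [6] can be strengthened to the rate $k^{-\min(1/2,1-\delta\gamma)}$, and no other POT estimator improves this exponent. In particular, the rate $k^{-1/2}$ of [7] cannot hold uniformly under the coefficient condition of [6] when $\delta\gamma>1/2$. For $\gamma\ge1$ that condition allows $\delta\gamma$ arbitrarily close to 1. By Theorem 3, the best exponent is then arbitrarily close to zero, even with stable innovations and the whole sample.

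Our lower bounds are minimax statements. For $\delta\gamma>1/2$, the least favourable coefficients depend on $n$ and lie at lags beyond $n$, which (A.3) permits because it does not restrict where the coefficients are located. The bounds make no claim about a single fixed process, or about classes with a pointwise decay such as $|c_j|\le Cj^{-1/\delta}$.

We have not tried to optimise $\kappa$, and we do not know whether a logarithmic factor is needed in (4.9). For the whole sample and $\delta\gamma>1/2$, Theorem 3 determines the exponent only up to the factor $1-\delta/2$. Closing this gap would show how much can be learned from the observations below the threshold.
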